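# A short proof of the almost complete convergence rate of the conditional density estimator in the single functional index model with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Mekkaoui, Kadiri and Rabhi (2023) on the kernel conditional density estimator in the single functional index model with responses missing at random. The setting is an i.i.d. sample, a Hölder conditional density, a Lipschitz probability kernel for the response, and covariate weights whose mean has the order of the small ball probability. One exponential moment controls the whole random error. The proof needs no covering, no separate study of the denominator and no quoted concentration inequality. It also gives a smaller stochastic term under a weaker bandwidth condition. Four conditions that the original proof uses without listing them are made explicit, and examples show that the theorem fails if any one is dropped.

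**Keywords:** almost complete convergence, conditional density, conditional mode, functional single index, missing at random, small ball probability

**JEL:** C13, C14

## 1. Introduction

In the single functional index model, a real response $Y$ is predicted from a curve $X$ through one projection $\langle\theta,X\rangle$. When the conditional law of $Y$ is skewed or has several peaks, its mode is a natural predictor. To locate the mode one must estimate the conditional density uniformly in the response variable, often from a sample in which some responses are missing.

Mekkaoui et al. (2023) study this problem for responses missing at random (MAR). Their main result, Theorem 1, bounds the error of the kernel estimator at a fixed curve $x$, uniformly over a compact set of responses, by

$$O\big(h_n^{\alpha_1}+g_n^{\alpha_2}\big)+O_{a.co.}\left(\sqrt{\frac{\log n}{n g_n^{2}\,\phi_{\theta,x}(h_n)}}\right).\tag{1}$$

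Here $h_n$ and $g_n$ are the bandwidths, $\alpha_1$ and $\alpha_2$ are Hölder exponents, and $\phi_{\theta,x}$ is the small ball probability.

Our aim is a simpler proof of this result. After clearing the denominator, a large deviation of the estimator at $y$ means that a sum of i.i.d. variables with negative mean is non-negative. The exponential $U(y)$ of a multiple of this sum has a very small expectation. Since $|U'|$ is at most a multiple of $U$, the supremum of $U$ is controlled by its integral. Markov's inequality therefore handles all values of $y$ at once, including the event that the denominator vanishes.

This argument gives (1) with $g_n$ in place of $g_n^2$. Our hypotheses follow from those of Mekkaoui et al. (2023) together with four conditions used in their proof:

- **(a)** the observations are independent;
- **(b)** the response kernel integrates to one;
- **(c)** the Hölder condition extends to the responses that this kernel reaches outside the compact set;
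- **(d)** the mean covariate weight is at least a constant times $\phi_{\theta,x}(h_n)$.

Condition (d) is automatic when their decreasing covariate kernel is positive on the closed interval $[0,1]$. Without any one of (a)–(d), the bound (1) is false.

## 2. Literature review

For a functional covariate and complete data, almost complete rates for the conditional density go back to Ferraty et al. (2006); see also Ferraty and Vieu (2006). Attaoui et al. (2011) treated the single index model. The stochastic rate obtained below is the usual one in these works, so our contribution is the proof. Missing responses were considered by Ling et al. (2016) and, with a single index, by Mekki et al. (2021), Mekkaoui et al. (2023) and Allal et al. (2024).

The standard argument, which Mekkaoui et al. (2023) follow, is the most elementary one known to us. It splits the ratio into three terms, bounds the bias, proves that the denominator concentrates, and deduces that the denominator is rarely small. It then lays a grid on the compact set, splits the numerator into three further terms, and applies Bernstein's inequality on the grid.

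Other routes are known for real-valued data. Fourier inversion (Parzen, 1962) and integration by parts against the empirical distribution function (Nadaraya, 1965) avoid the grid. They lose a factor $g_n^{-1/2}$, and for a ratio they leave the denominator to be treated. Empirical process methods give sharp rates (Einmahl & Mason, 2005) and relative deviation bounds similar in spirit to our Lemma 2 (Portier, 2026), but they rely on the theory of Vapnik–Chervonenkis classes.

The devices we combine are classical. Clearing the denominator of a ratio is the idea behind the intervals of Fieller (1954). The exponential moment method is that of Bernstein and of Chernoff (1952); see Louani and Ould Maouloud (2011) for large deviations of functional kernel ratios. Bounding a function through the integral of its derivative is the one-dimensional Sobolev inequality, used for instance by Gallagher (1967). We have not seen these devices combined for the present problem.

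Section 3 describes the model. Section 4 proves the main theorem and derives the rate for a non-degenerate mode. Section 5 shows that the same centring gives asymptotic normality of the density estimator under undersmoothing. Section 6 contains the examples concerning (a)–(d).

## 3. Model and estimator

### 3.1. The functional non-parametric framework

Let $\mathcal H$ be a Hilbert space, and let $(X_i,Y_i,\delta_i)$, $i\ge1$, be i.i.d. copies of a triple $(X,Y,\delta)$ with values in $\mathcal H\times\mathbb R\times\{0,1\}$. The response $Y_i$ is observed when $\delta_i=1$. Fix $x\in\mathcal H$, a non-zero $\theta\in\mathcal H$, and a non-empty compact set $S\subset\mathbb R$.

We write $f(\theta,\cdot,\chi)$ for the conditional density of $Y$ given $\langle\theta,X\rangle=\langle\theta,\chi\rangle$. The MAR assumption is

$$\mathbb P\big(\delta=1\mid\langle\theta,X\rangle,Y\big)=\mathbb P\big(\delta=1\mid\langle\theta,X\rangle\big)=p(X,\theta).$$

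By definition, $f(\theta,\cdot,\chi)$ and $p(\chi,\theta)$ depend on $\chi$ only through the index $\langle\theta,\chi\rangle$.

### 3.2. The estimator

Let $K$ and $H$ be non-negative kernels, and let $h=h_n$ and $g=g_n$ be positive bandwidths tending to zero. Put

$$d_i=|\langle X_i-x,\theta\rangle|,\qquad K_i=K(d_i/h),\qquad W_i=\delta_iK_i,\qquad G_i(y)=\frac1g H\Big(\frac{y-Y_i}{g}\Big).$$

The estimator of $f(y):=f(\theta,y,x)$ is

$$\hat f(y)=\frac1D\sum_{i=1}^nW_iG_i(y),\qquad D=\sum_{i=1}^nW_i,$$

with $\hat f=0$ if $D=0$. We centre it at the deterministic function

$$m(y)=\frac{\mathbb E[W_1G_1(y)]}{q},\qquad q=\mathbb EW_1.$$

### 3.3. Assumption on the functional variable

Let $\phi_{\theta,x}(u)=\mathbb P(d_1\le u)$.

**(H1)** $\phi_n:=\phi_{\theta,x}(h_n)>0$.

### 3.4. The non-parametric model

**(H2)** There are $C,\alpha_1,\alpha_2>0$ and a neighbourhood $N_x$ of $x$ such that, for all $\chi\in N_x$, $y\in S$ and $u\in\mathbb R$,

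$$|f(\theta,u,\chi)-f(\theta,y,x)|\le C\big(\|\chi-x\|^{\alpha_1}+|u-y|^{\alpha_2}\big).$$

In particular, $f$ is continuous and bounded on $S$. If $H$ has compact support, the proofs need (H2) only for $u$ in a neighbourhood of $S$.

## 4. Asymptotic study

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $y$. As usual, $Z_n=O_{a.co.}(u_n)$ means that $\sum_n\mathbb P(|Z_n|>Cu_n)<\infty$ for some $C$. We set

$$b_n=h_n^{\alpha_1}+g_n^{\alpha_2},\qquad r_n=\sqrt{\frac{\log n}{n g_n\phi_n}}.$$

### 4.1. Point-wise almost complete convergence

**(H3)** $H$ is a probability density, bounded by $B$ and Lipschitz with constant $L$, and $\int|v|^{\alpha_2}H(v)\,dv<\infty$.

**(H4)** $K$ is measurable and vanishes outside $[0,1]$, $0\le K\le1$, and $\mathbb EK_1\ge c\,\phi_n$ for large $n$.

**(H5)** $p(\cdot,\theta)$ is continuous at $x$, and $p(x,\theta)>0$.

For a bounded kernel, $K\le1$ is only a normalisation, since rescaling $K$ leaves $\hat f$ unchanged. If $K$ is non-increasing and positive on $[0,1)$, then $\mathbb EK_1\ge K(s)\phi_{\theta,x}(sh)$ for $0<s\le1$. The last part of (H4) then holds if $K(1)>0$, or if $\liminf\phi_{\theta,x}(sh_n)/\phi_n>0$ for some $s<1$.

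**THEOREM 1:** *Under (H1)–(H5), if $r_n\to0$, then*

$$\sup_{y\in S}|\hat f(y)-f(y)|=O\big(h_n^{\alpha_1}+g_n^{\alpha_2}\big)+O_{a.co.}\left(\sqrt{\frac{\log n}{n g_n\phi_{\theta,x}(h_n)}}\right).$$

*In particular, under (H1)–(H5) the bound (1) holds whenever $\log n/(ng_n^2\phi_n)\to0$.*

**PROOF:** Write $\hat f-f=(m-f)+(\hat f-m)$. The next two lemmas treat the two terms.

**LEMMA 1:** *Under (H1)–(H5), for large $n$ we have $q\ge c\,\phi_n$ and $\sup_S|m-f|\le Cb_n$.*

**PROOF:** The point $X'=x+\langle X_1-x,\theta\rangle\theta/\|\theta\|^2$ has the same index as $X_1$. On the event $\{K_1>0\}$ it satisfies $\|X'-x\|\le h/\|\theta\|$. On this event, for large $n$, (H5) gives $p(X_1,\theta)=p(X',\theta)\ge p(x,\theta)/2$, while (H2) and (H3) give

$$\Big|\mathbb E\big[G_1(y)-f(y)\mid\langle\theta,X_1\rangle\big]\Big|=\Big|\int H(v)\big\{f(\theta,y-gv,X')-f(y)\big\}\,dv\Big|\le Cb_n$$

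for $y\in S$. By the MAR assumption and (H4), it follows that $q=\mathbb E[K_1p(X_1,\theta)]\ge c\,\phi_n$ and

$$q\,|m(y)-f(y)|=\Big|\mathbb E\big[K_1p(X_1,\theta)\{G_1(y)-f(y)\}\big]\Big|\le Cb_n\,q.\qquad\square$$

The second lemma holds for every $n$ and every law of $(X,Y,\delta)$ with $q>0$.

**LEMMA 2:** *Suppose that (H3) holds, $0\le K\le1$ and $q>0$. Let $I=[a,a+\ell]$, $0<\varepsilon\le1$ and $A=1+B/g$. Then the event*

$$E=\{D=0\}\cup\big\{|\hat f(y)-m(y)|\ge\varepsilon\,(1+m(y))\ \text{for some }y\in I\big\}$$

*satisfies*

$$\mathbb P(E)\le2\Big(1+\frac{2nL\ell}{g^2}\Big)\exp\Big(-\frac{nq\varepsilon^2}{4A}\Big).$$

**PROOF:** Let $\lambda=\varepsilon/(2A)$. For either choice of sign, define the following functions of $y$:

$$\xi_i=W_i\big\{\pm(G_i-m)-\varepsilon(1+m)\big\},\qquad U=\exp\Big(\lambda\sum_{i=1}^n\xi_i\Big).$$

Since $\sum_i\xi_i=D\{\pm(\hat f-m)-\varepsilon(1+m)\}$, on $E$ we have $\sup_IU\ge1$ for one of the two signs.

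Fix $y$. As $\mathbb E[W_1(G_1-m)]=0$, $W_1^2\le W_1$ and $\varepsilon\le1$, we have $\mathbb E\xi_1=-\varepsilon q(1+m)$ and

$$\mathbb E\xi_1^2\le\mathbb E\big[W_1(G_1-m)^2\big]+q(1+m)^2=\mathbb E\big[W_1(1+G_1)^2\big]\le Aq(1+m).$$

Both $G_1$ and $m$ lie in $[0,A-1]$, so $|\lambda\xi_1|\le1$. Independence and the inequality $e^t\le1+t+t^2$ for $|t|\le1$ give

$$\mathbb EU(y)\le\Big(1-\frac{\varepsilon^2q\,(1+m(y))}{4A}\Big)^n\le\exp\Big(-\frac{nq\varepsilon^2}{4A}\Big).\tag{2}$$

Each $G_i$ is Lipschitz with constant $L/g^2$, and so is the weighted mean $m$. Hence $\log U$ is Lipschitz with constant $3\lambda nL/g^2\le2nL/g^2$, and

$$\sup_IU\le U(a)+\int_I|U'(y)|\,dy\le U(a)+\frac{2nL}{g^2}\int_IU(y)\,dy.\tag{3}$$

Take expectations in (3), insert (2), and apply Markov's inequality $\mathbb P(\sup_IU\ge1)\le\mathbb E\sup_IU$ for each sign. $\square$

To finish the proof of Theorem 1, fix an interval $I\supset S$ and take $\varepsilon^2=20A\log n/(nq)$. By Lemma 1, $\varepsilon\le Cr_n$, so $\varepsilon\le1$ for large $n$. Also $g\ge1/n$ for large $n$, because $ng\ge ng\phi_n\to\infty$. Lemma 2 gives $\mathbb P(E)\le Cn^3n^{-5}$, which is summable. By Lemma 1, $m\le C$ on $S$, so outside $E$ we have $\sup_S|\hat f-m|\le Cr_n$. Together with $\sup_S|m-f|\le Cb_n$, this proves the first assertion. The second follows because $g_n^2\le g_n$ for large $n$. $\square$

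**REMARK 1:** Mekkaoui et al. (2023) also assume that $H$ has two bounded derivatives, that $H'\in L^2$, that $\int vH(v)\,dv=0$, that $K$ is differentiable and decreasing, that the conditional mean exists, that $p<1$, and that $n^\beta g_n\to\infty$ for some $\beta>0$. None of these has to be assumed in Theorem 1. If the lower bound in (H4) is weakened to $\mathbb EK_1>0$, the same proof gives the theorem with $\mathbb EK_1$ in place of $\phi_n$, both in the bandwidth condition and in the rate.

### 4.2. Conditional mode estimation

Let $\widehat M_\theta$ be the smallest maximiser of the continuous function $\hat f$ on $S$. The passage from the density to the mode is standard (Ferraty & Vieu, 2006).

**(H6)** $f$ has a unique maximiser $M_\theta$ on $S$. For some integer $j\ge2$, it is $j$ times continuously differentiable near $M_\theta$, with $f^{(l)}(M_\theta)=0$ for $1\le l<j$ and $f^{(j)}(M_\theta)\ne0$.

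**PROPOSITION 1:** *Under (H6) and the assumptions of Theorem 1,*

$$|\widehat M_\theta-M_\theta|=O\big(b_n^{1/j}\big)+O_{a.co.}\big(r_n^{1/j}\big).$$

**PROOF:** By Taylor's formula, $|f(M_\theta)-f(y)|/|y-M_\theta|^j$ extends to a continuous positive function on the compact set $S$. It is therefore bounded below by some $c>0$. Since $\hat f(\widehat M_\theta)\ge\hat f(M_\theta)$,

$$c\,|\widehat M_\theta-M_\theta|^j\le f(M_\theta)-f(\widehat M_\theta)\le2\sup_S|\hat f-f|,$$

and Theorem 1 applies. $\square$

## 5. Asymptotic normality

Centring at $m$ also gives the limit law in Theorem 2 of Mekkaoui et al. (2023) directly. We do not treat the limit law of the mode.

**(N1)** $K$ is non-increasing and differentiable on $[0,1]$, and $\phi_{\theta,x}(sh_n)/\phi_n$ converges to a limit $\beta_{\theta,x}(s)$ for each $s\in[0,1]$.

The constants below, and their derivation, are those of Ferraty et al. (2007):

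$$M_l=K^l(1)-\int_0^1(K^l)'(s)\,\beta_{\theta,x}(s)\,ds,\qquad l=1,2.$$

**THEOREM 2:** *Suppose that (N1) and the assumptions of Theorem 1 hold, and that $\sqrt{ng_n\phi_n}\,b_n\to0$. Then, for each $y\in S$ with $f(y)>0$,*

$$\sqrt{ng_n\phi_n}\,\big(\hat f(y)-f(y)\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\qquad\sigma^2=\frac{M_2\,f(y)}{M_1^2\,p(x,\theta)}\int H^2.$$

**PROOF:** Being monotone and differentiable everywhere on $[0,1]$, $K^l$ is absolutely continuous there. Fubini's theorem gives

$$\mathbb EK_1^l=K^l(1)\phi_n-\int_0^1(K^l)'(s)\,\phi_{\theta,x}(sh)\,ds,$$

so $\mathbb EK_1^l/\phi_n\to M_l$ by dominated convergence. We have $M_1>0$ by (H4), and $M_2\ge M_1^2$ by the Cauchy–Schwarz inequality. Conditioning as in Lemma 1, and using $H^2\le BH$, we obtain

$$\mathbb EW_1^l\sim p(x,\theta)M_l\phi_n,\qquad g\,\mathbb E\big[W_1^2G_1(y)^2\big]=\Big(f(y)\int H^2+O(b_n)\Big)\mathbb EW_1^2.$$

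The variables $\zeta_i=W_i(G_i(y)-m(y))$ are i.i.d. and centred. Their variance differs from $\mathbb E[W_1^2G_1(y)^2]$ by at most $2m(y)^2q=O(\phi_n)$. Hence

$$s_n^2:=n\,\mathbb E\zeta_1^2\sim\frac{n\phi_n}{g}\,p(x,\theta)M_2f(y)\int H^2.$$

Since $ng\phi_n\to\infty$, we have $|\zeta_i|\le B/g=o(s_n)$. Lindeberg's theorem then gives $s_n^{-1}\sum_i\zeta_i\xrightarrow{\mathcal D}\mathcal N(0,1)$. The variable $D/(nq)$ has mean $1$ and variance at most $1/(nq)$, so it tends to $1$ in probability. On $\{D>0\}$,

$$\sqrt{ng\phi_n}\,\big(\hat f(y)-m(y)\big)=\frac{\sqrt{ng\phi_n}\,s_n}{nq}\cdot\frac{nq}{D}\cdot\frac1{s_n}\sum_{i=1}^n\zeta_i,$$

and the first factor tends to $\sigma$. Finally, $\sqrt{ng\phi_n}\,(m(y)-f(y))\to0$ by Lemma 1. $\square$

## 6. Examples concerning the assumptions

This section is not needed for the proofs above. It shows that (a)–(d) must be read into the original statement. In Mekkaoui et al. (2023), condition (a) is announced in Section 2 and is needed for Bernstein's inequality, although Section 3.1 allows dependence. Conditions (b) and (c) are used in the proof of their Lemma 1. Condition (d) is what turns $\mathbb EK_1$ into $\phi_{\theta,x}(h_n)$ in their Lemmas 2 and 3.

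We start from the following model. Let $\|\theta\|=1$ and $X=x+Z\theta$. Let $Z$, $Y$ and $\delta$ be independent, with $Z$ uniform on $[0,1]$, $Y$ standard normal and $\mathbb P(\delta=1)=1/2$. Let $H$ be the standard normal density, $K(u)=1-u/2$ on $[0,1]$, $S=[0,1]$, $h_n=n^{-1/2}$ and $g_n=n^{-1/8}$.

Each modification below satisfies the hypotheses listed in the original theorem, with $\alpha_1=\alpha_2=1$, and three of the conditions (a)–(d). In each, $\hat f(0)$ fails to converge to $f(0)$ in probability, which contradicts (1).

**Without (a).** Take $Y_i=Y_1$ for all $i$. Then $\hat f(0)\le g^{-1}H(Y_1/g)\to0$ almost surely, whereas $f(0)>0$.

**Without (b).** Replace $H$ by $2H$. By Theorem 1, $\hat f(0)\to2f(0)$.

**Without (c).** Let $Y$ have density $f=\mathbf 1_{[0,1]}$, which is constant on $S$. Then $m(0)=\int_{-1/g}^0H\to1/2$. By Lemma 2, $\hat f(0)\to1/2$ in probability, whereas $f(0)=1$.

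**Without (d).** Take $K(u)=1-u$ on $[0,1]$, and put $n_k=2^{2^k}$ for $k\ge1$. Let $Z$ have mass $n_k^{-1/2}$ spread uniformly on each of the disjoint intervals $[(1-n_k^{-2})/k,\ 1/k]$, and its remaining mass on $[2,3]$. Set $h_n=1/k$ for $n_k\le n<n_{k+1}$. Then $\phi_n\to0$ and $\phi_n\ge n^{-1/2}$, so the bandwidth condition holds.

Along $n=n_k$ we have $\mathbb P(Z\le1/(k+1))\sim1/n$. Consider the event that exactly one index $i\le n$ has $\delta_i=1$ and $Z_i\le1/(k+1)$, and that $|Y_i|>1$ for this index. Its probability tends to $\tfrac12e^{-1/2}\,\mathbb P(|Y|>1)>0$. On this event $W_i\ge1/(k+1)$, and every other weight is at most $n^{-2}$. Therefore

$$\hat f(0)\le\frac{H(1/g)}{g}+\frac{(k+1)H(0)}{ng}\longrightarrow0,$$

whereas $f(0)>0$.
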